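# Bandwidth and Power of Order √log N for Cold-Start Subspace Tracking over Scheduled Wireless Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks what an $N$-node wireless grid must spend to estimate a principal eigenvector within a constant factor of the centralized error at every time, rather than only in the limit. Each node observes one coordinate of a Gaussian signal per slot, the eigengap is fixed, packets carry a constant number of bits, and transmissions follow a fixed schedule. Hierarchical subspace tracking uses $O(\log N)$ bandwidth and power and has an asymptotic guarantee. It is shown that $O(\sqrt{\log N})$ bandwidth and power suffice for the all-time guarantee. It is further shown that $\Omega(\sqrt{\log N})$ of each resource is necessary, whatever the nodes compute, store, or place in their packets.

## I. INTRODUCTION

An array that denoises or compresses its measurements by projecting onto a signal subspace must first find that subspace. With $N$ sensors and a fixed eigengap, a central processor finds the principal eigenvector from $O(N)$ measurements. Its squared error after $t$ measurements is of the minimax order $N/t$ [1].

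We study this task when the sensors form a wireless grid, and measurements and transmissions share one timescale. The closest work is that of Nokleby and Bajwa [2], which builds on gossip-based tracking [3] and hierarchical averaging [4]. Their tracker is designed to reproduce the asymptotic error covariance of Oja's rule with $O(\log N)$ bandwidth and power. They give no lower bound, and an asymptotic criterion does not measure the cost of starting without an estimate. That cost matters: from a random start, Oja's rule needs order $N\log N$ measurements in the spiked model [5].

In contrast to [2], we ask for error $O(N/t)$ at every time $t$. For Gaussian signals with a fixed eigengap, constant-size packets, and a fixed schedule, we show that the required bandwidth and power are both $\Theta(\sqrt{\log N})$. In the same setting, with $1\le B\le\sqrt{\log N}$ bands, the time to acquire the subspace is $N\sqrt{\log N}/B$, up to a factor $O((\log\log N)^{5/2})$.

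The square root comes from the plane. Pooling the measurements within cells of side $\ell$ multiplies the communication cost by $\ell$, but it divides the cost of each later power iteration by $\ell$. With $\log N$ iterations the total is $\ell+(\log N)/\ell$. Our main result is that no protocol improves the order of this balance.

Earlier lower bounds do not give this conclusion. Simchowitz, El Alaoui, and Recht [6] show that $\Omega(\log N)$ matrix–vector queries are needed, but nodes holding raw measurements are not restricted to such queries. The bounds for feature-split data in [7], [8] concern correlations and covariance matrices, and they do not capture the cost of initialization. The energy bounds in [4], [9] concern averaging, and in free space they do not grow with $N$ in our normalization. We know of no earlier lower bound for this tracking problem that does.

## II. PRELIMINARIES

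### A. System Model and Problem Formulation

We use the grid of [2], with $N$ a sufficiently large power of four and distances measured in grid spacings. Time and bandwidth are slotted. A transmission of radius $r$ costs power $r^2/N$. (The relation printed in [2] is $r=\gamma P^2$. We use the free-space law $P\propto r^2$, on which its $O(\log N)$ bound rests.) A node receives a packet if it lies within the sender's radius and within the radius of no other transmitter in that slot and band. A node cannot receive in a band while it transmits in it.

A packet carries $q$ bits. Some such restriction is needed for a lower bound, since one infinite-precision scalar can encode arbitrarily many. The senders, bands, and radii are scheduled in advance. Packet contents and estimates may be arbitrary functions of a node's measurements, its received packets, and shared randomness. Let $B_T$ and $P_T$ be the number of bands used and the total power, averaged over the first $T$ slots. Their limits are the metrics of [2].

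The signals $s_t\sim\mathcal N(0,C)$ are real and independent, and each node observes one coordinate. For a fixed $\theta\in(0,1)$, the covariance belongs to
$$\mathcal C_\theta=\{C\succeq0:\ \lambda_1(C)\le1,\ \lambda_1(C)-\lambda_2(C)\ge\theta\}.$$
Each node estimates its own coordinate of the principal eigenvector $v$. The error is $e_t=\sin^2\angle(\hat v_t,v)$, with $e_t=1$ if $\hat v_t=0$. Our target is
$$\Pr(e_t\le K_*N/t)\ge0.9\qquad\text{for all }t\ge1\text{ and }C\in\mathcal C_\theta,\tag{1}$$
with $K_*$ independent of $N$.

Below, $K$ denotes constants that depend only on $\theta$, and $\tilde O$ hides powers of $\log N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for standard Gaussian measure. Information is in nats. Standard Gaussian concentration, sample covariance, and Davis–Kahan bounds are used as in [10].

### B. Review of Information Inequalities

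In a *transcript*, each message is a function of its sender's input and the earlier messages. We use four standard facts.

- **(F1)** Independent inputs remain independent given a transcript. For two players with inputs $X,Y$ and transcript $\Pi$, we have $I(X;Y\mid\Pi)\le I(X;Y)$.
- **(F2)** If $z\sim\gamma$ and $\Pi$ is finite-valued with smooth likelihood, then $I(z;\Pi)\le\frac12E|\nabla_z\log\Pr(\Pi\mid z)|^2$. This is the log-Sobolev inequality [11].
- **(F3)** If $U_s=\sqrt sX+Z$ with independent $Z\sim\gamma$, then $\frac{d}{ds}I(X;U_s\mid\mathcal F)=\frac12E|X-E[X\mid U_s,\mathcal F]|^2$ [12].
- **(F4)** The mean of a law $\nu$ has squared norm at most $2D(\nu\|\gamma)$.

## III. TRACKING WITH POOLED CELLS

The tracker runs the noisy power method [13]. It computes sums by recursive halving [14] with unbiased rounding [15].

Color the nodes by their coordinates modulo 3. If one color transmits at unit radius, every neighbor of a transmitter hears it, and the band costs power at most 1. With $B$ bands, all nodes can therefore move $p$-bit messages through a common displacement of $h$ hops in $O(h(1+p/B))$ slots. We call this a *shift*.

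### A. Loading a Batch

Take $n$ signals, with $n$ a multiple of $N$. Divide the grid into cells of side $\ell$, a power of two with $\ell=O(\sqrt{\log N})$, and put $d=\ell^2$.

For each measurement $s$, draw a shared step $\Delta=2\sqrt2\chi_3$ and a shared dither $U$ uniform on $[0,1]$. Encode $\lfloor s/\Delta+U\rfloor$ and reconstruct $\Delta(\lfloor s/\Delta+U\rfloor-U+\frac12)$. Given $\Delta$, the error is uniform on $[-\Delta/2,\Delta/2]$ and independent of $s$. Averaging over $\Delta$ makes it exactly $\mathcal N(0,2)$, as in [16]. The reconstructed matrix $S\in\mathbb R^{N\times n}$ thus has independent $\mathcal N(0,C+2I)$ columns $S_t$.

Split the columns into $d$ equal *0-pieces*, and recursively split each $j$-piece into four $(j+1)$-pieces. The $g$th node of each cell collects the $g$th 0-piece of its cell's rows. A logarithmic-length integer code has a bounded exponential moment here, so each message fits in $Kn/d$ bits except with probability $e^{-n/d}$. Loading takes $O(d)$ shifts and $O(\ell n/B)$ slots. When $\ell=1$ it needs no transmission.

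### B. Multiplying by the Sample Covariance

*Rounding at level $j$* acts on a vector $x\in\mathbb R^p$ indexed by a $(j+1)$-piece. Take the smallest step $2^e/n^2$, with $e\ge0$ an integer, that is at least $4^{-j}|x|/\sqrt p$. Round the coordinates independently and without bias to adjacent multiples of the step. Each error has variance at most
$$16^{-j}|x|^2/p+n^{-4}.\tag{2}$$
The resulting integers have absolute sum at most $p(4^j+1)$, so they fit in $O((j+1)p)$ bits.

Suppose each node knows its cell's coordinates of a vector $u$. For a square $c$, write $S_c,u_c$ for the corresponding rows. One multiplication has three stages.

1. **Sum.** At level $j$, each node of an aligned square $c$ of side $\ell2^j$ holds one $j$-piece of a noisy version of $S_c^\top u_c$. It rounds the four quarters of that piece at level $j$. The four nodes in the same position of four sibling squares then each collect and add one quarter. At the top, the network holds a noisy $S^\top u$.
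2. **Distribute.** Reverse these exchanges, rounding at level $j$ and concatenating instead of adding. Copies of the same piece use the same shared coins. Every cell then holds the same vector $S^\top u+\xi$, with one 0-piece at each node.
3. **Update.** Each node multiplies its stored submatrix by its piece and divides by $n$. It rounds the $d$ results without bias to multiples of $1/n$ and sends them to its cell. The cell adds them.

The output is $SS^\top u/n+S\xi/n+\rho$, where $\rho$ has centered, conditionally independent coordinates of variance at most $1/n$. If all numbers have magnitude at most $n^K$, the number of slots used is
$$O\Big(\sum_j\ell2^j\Big[\frac{(j+1)n}{d4^jB}+\log n\Big]+\ell^5\log n\Big)=O\Big(\frac n{\ell B}+\sqrt N\log n\Big).\tag{3}$$

*Lemma 1:* Given $S$ and $u$, the coordinates of $\xi$ are centered and uncorrelated. If weights $\omega_t\ge0$ have average at most $\bar\omega$ on every 0-piece, then
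$$\sum_t\omega_tE\xi_t^2\le K\bar\omega\,(\|S\|^2|u|^2+1).\tag{4}$$

*Proof:* The rounding errors are martingale differences, which gives the first claim. Count identical copies once. At any step, the expected total energy of the vectors being rounded is at most $\sum_c|S_c^\top u_c|^2\le\|S\|^2|u|^2$ plus the variance already introduced. By (2) and the convergence of $\prod_j(1+16^{-j})^2$, this energy stays below $K(\|S\|^2|u|^2+1)$.

The weights average at most $4^{j+1}\bar\omega$ on a $(j+1)$-piece. Level $j$ therefore contributes at most $K4^{-j}\bar\omega(\|S\|^2|u|^2+1)$ through the first term of (2). Each coordinate is rounded $O(N)$ times, so the second term contributes $O(\bar\omega)$ in total. ∎

### C. The Tracker

In the *acquisition* stage, the network loads $n_0=K_1N$ signals, where $K_1$ is a large constant integer, using $\ell=\Theta(\sqrt{\log N})$. It multiplies a shared standard Gaussian vector $\Theta(\log N)$ times, reusing this batch.

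In the *tracking* stage it sets $\ell=1$ and uses one band. It performs one multiplication on each of a sequence of fresh batches of sizes $n_i=N\lceil K_1\mu^{-i/2}\rceil$, where $\mu=1-\theta/6$. The estimate is the latest iterate.

*Theorem 1:* For every integer $1\le B\le\lceil\sqrt{\log N}\rceil$, this tracker uses one-bit packets, at most $B$ bands, and power at most $B$ in each slot. There is a time $t_0=O(N\sqrt{\log N}/B)$ such that
$$\Pr(e_t\le KN/t)\ge0.9\qquad\text{for all }t\ge t_0,\ C\in\mathcal C_\theta.$$
After $t_0$ it uses at most one band and unit power.

*Proof:* We first ignore overflows. We show that both stages have the form $u_{i+1}=Au_i+\zeta_i$ with the following properties. The matrix $A\succeq0$ has top eigenvalue $\lambda\ge1.9$, unit top eigenvector $w$, and second eigenvalue at most $\mu\lambda$. Given the past, $\zeta_i$ is centered and
$$E(w^\top\zeta_i)^2\le\frac{K_0(|u_i|^2+1)}{n_i},\qquad E|\zeta_i|^2\le\frac{K_0N(|u_i|^2+1)}{n_i},\tag{5}$$
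with $K_0$ independent of $K_1$.

For acquisition, condition on $S$ and take $A=SS^\top/n_0$ and $n_i=n_0$. With probability $1-o(1)$:

- $\|A-C-2I\|\le\theta/100$, and hence $\sin\angle(w,v)\le0.02$;
- $|S_t|^2$ averages at most $4N$ on every 0-piece;
- $(w^\top S_t)^2$ averages at most 4 on every 0-piece.

The last statement holds because $|S^\top w|^2=n_0\lambda$ and, by right rotation invariance, the direction of $S^\top w$ is uniform up to sign. Lemma 1 with these two sets of weights gives (5).

For tracking, take $A=C+2I$ and $w=v$. The sampling error $(SS^\top/n_i-A)u_i$ satisfies (5) by Gaussian fourth moments. There is only one 0-piece, so Lemma 1 applies with $\bar\omega=\|S\|^2/n_i$ and $\bar\omega=N\|S\|^2/n_i$. Since $E\|S\|^4\le Kn_i^2$, (5) holds again.

Put $x_i=\lambda^{-i}w^\top u_i$, which is a martingale, and $p_i=\lambda^{-2i}E|(I-ww^\top)u_i|^2$. Choose $K_1\ge K_0/(\mu-\mu^2)$. As long as $Ex_i^2\le2$, (5) gives
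$$p_{i+1}\le\mu p_i+3K_0N/n_i,\qquad E(x_{i+1}-x_i)^2\le K_0(p_i+3)/n_i.\tag{6}$$

In acquisition, $x_0\sim\mathcal N(0,1)$ and $p_0\le N$. Induction in (6), over $O(\log N)$ steps, gives
$$p_i\le\mu^iN+K/K_1,\qquad E(x_i-x_0)^2\le K/K_1.$$
Run until $\mu^iN\le1/K_1$. Since $\Pr(|x_0|\le0.01)\le0.01$, Markov's inequality shows that for large $K_1$ the output $u$ satisfies $|u|\ge1$ and $\sin^2\angle(u,v)\le0.1$ with probability at least $0.97$.

Condition on such an output and divide all later iterates by its norm, which preserves (5). Now $0.9\le x_0^2\le1$ and $p_0\le0.1$. Induction in (6) gives $p_i\le K\mu^{i/2}\le KN/n_i$ and $E(x_i-x_0)^2=O(1/N)$. For each $i$, the error is therefore at most $KN/n_i$ with probability $0.98$.

The iterates have second moments growing at most as $K^i$ times a power of $N$, and $i=O(\log n_i)$. By Markov's inequality, fields of $O(\log n_i)$ bits overflow with total probability $o(1)$.

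By (3), acquisition takes $O(N+\ell N/B+N\log N/(\ell B))$ slots. Collecting and processing tracking batch $i$ takes $O(n_i)$ slots. Let $t_0$ be twice the time at which the first tracking multiplication ends. At any $t\ge t_0$, the last completed batch has size at least $t/K$, which proves the claim. ∎

## IV. A MATCHING LOWER BOUND

*Theorem 2:* There is $c=c(\theta)>0$ such that the following holds for all large $N$. Let $N\le T\le N\log N$. If a tracker in the model of Section II satisfies
$$qT\min(B_T,P_T)\le\frac{cN\sqrt{\log N}}{(\log(2T/N))^{5/2}},\tag{7}$$
then $E[1-e_T]\le N^{-1/13}$ for some $C\in\mathcal C_\theta$.

*Corollary 1:* Fix $\theta$, $q$, and a sufficiently large $K_*$. Among trackers satisfying (1), the least possible values of $\sup_TB_T$ and of $\sup_TP_T$ are both $\Theta(\sqrt{\log N})$.

*Proof:* With $B=\lceil\sqrt{\log N}\rceil$, Theorem 1 has $t_0=O(N)$, and (1) is trivial for $t\le K_*N$. Conversely, (1) at $T=\lceil2K_*N\rceil$ gives $E[1-e_T]\ge0.45$, so (7) fails. ∎

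Similarly, a tracker with $B\ge1$ bands and constant $q$ needs $\Omega(N\sqrt{\log N}/(B(\log\log N)^{5/2}))$ slots to reach error $1/2$ with probability $0.9$. If it finishes before slot $N$, extend it by silent slots before applying Theorem 2.

The proof uses two spatial scales. Messages between large *blocks* determine how much the network knows. Messages between small *cells* determine how quickly that knowledge can grow.

### A. Three Lemmas

The *reach* of a transmission is the distance to its farthest successful receiver, or zero if there is none. The next lemma is a transport bound of the type in [17]. It needs no guard zone.

*Lemma 2:* The sum of the reaches over the first $T$ slots is at most $4NT\min(B_T,P_T)$.

*Proof:* A nonzero reach $r$ satisfies $r\le r^2$, which gives the power bound.

For the bandwidth bound, fix a slot and a band, with senders $x_i$ and farthest receivers $y_i$. The $y_i$ are distinct. For $j\ne i$ we have $|y_j-x_i|\ge|y_i-x_i|$, that is,
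$$(y_j-y_i)^\top(x_i-y_i)\le|y_j-y_i|^2/2.$$
Let $\Sigma_i$ be the half of the segment $[y_i,x_i]$ nearer to $y_i$. For $p\in\Sigma_i$ and $p'\in\Sigma_j$, this inequality and its symmetric version give $(p'-p)^\top(y_j-y_i)\ge|y_j-y_i|^2/2$. Hence $|p-p'|\ge1/2$.

The open $1/4$-neighborhoods of the $\Sigma_i$ are thus disjoint. Each has area at least $|x_i-y_i|/4$, and all lie in a square of area $N$. ∎

The next lemma is related to the inequality for correlations in [7]. It allows a subspace to be chosen partway through a protocol.

*Lemma 3:* Let $G\in\mathbb R^{D\times T}$ and $z\in\mathbb R^T$ be independent and standard Gaussian. Suppose they remain independent given each of the $\sigma$-fields $\mathcal F\subset\mathcal F'$. If $Q$ is an $\mathcal F$-measurable orthogonal projection of constant rank $r$, then
$$E\big|QG\,E[z\mid\mathcal F']\big|^2\le2\big[I(G;\mathcal F')+rI(z;\mathcal F')+(D-r)I(z;\mathcal F)\big].$$

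*Proof:* Assume the informations are finite. Put $\bar z=E[z\mid\mathcal F]$ and $\bar z'=E[z\mid\mathcal F']$. Conditional independence and $E|Gz|^2=DT$ give
$$E|QG\bar z'|^2\le DT-E|QG(z-\bar z')|^2-E|(I-Q)G(z-\bar z)|^2.\tag{8}$$
Choose an $\mathcal F$-measurable orthonormal basis $u_1,\dots,u_D$ whose first $r$ vectors span the range of $Q$. Put $g_i=G^\top u_i$, and let $h_0=\frac T2\log(2\pi e)$.

Positive definite $T\times T$ matrices satisfy $\operatorname{tr}(AA')\ge T+\log\det A+\log\det A'$. Since the Gaussian maximizes entropy, for $i\le r$ we get
$$\begin{aligned}E(g_i^\top(z-\bar z'))^2&=E\operatorname{tr}\big(E[g_ig_i^\top\mid\mathcal F']\operatorname{Cov}(z\mid\mathcal F')\big)\\&\ge T+2(h(g_i\mid\mathcal F')-h_0)-2I(z;\mathcal F').\end{aligned}$$
For $i>r$ the same bound holds with $\bar z$ and $\mathcal F$, and $h(g_i\mid\mathcal F)\ge h(g_i\mid\mathcal F')$. Finally,
$$\sum_ih(g_i\mid\mathcal F')\ge h(G\mid\mathcal F')=Dh_0-I(G;\mathcal F').$$
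Substitution in (8) proves the claim. ∎

The third lemma is a Gaussian version of the density-restoring partition of [18]; a related Gaussian cleaning step appears in [19]. For each subspace $V\subset\mathbb R^d$, fix a $1/2$-net $\mathcal S(V)$ of its unit sphere with at most $5^d$ points.

*Lemma 4:* Let $R\ge0$ and $\tau>0$. Every measurable $A\subset\mathbb R^{d\times T}$ can be partitioned into finitely many parts and a remainder of Gaussian measure less than $e^{-R-\tau}$. Each part $A'$ has a subspace $V$ with $\dim V\le R/\tau$ such that
$$\gamma\big(A'\cap\{X:u^\top Xh\ge3\sqrt\tau\}\big)\le e^{-\tau}\gamma(A')$$
for all $u\in\mathcal S(V^\perp)$ and all unit $h$. The subspaces belong to a fixed family of size $e^{O(d^2)}$.

*Proof:* Suppose $\gamma(A)\ge e^{-R-\tau}$. Consider sequences of unit vectors $h_1,\dots,h_r$ and $u_i\in\mathcal S(\operatorname{span}(u_1,\dots,u_{i-1})^\perp)$ for which
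$$A'=A\cap\{u_i^\top Xh_i\ge3\sqrt\tau\text{ for all }i\le r\}$$
has measure at least $e^{-r\tau}\gamma(A)$. Take a longest sequence, possibly empty, and let $V$ be the span of its $u_i$. Maximality gives the required inequality.

The variables $u_i^\top Xh_i$ are independent standard normals, so $e^{-(r+1)\tau-R}\le e^{-9r\tau/2}$. This forces $r\le R/\tau$. Remove $A'$ and repeat. Each part has measure at least $e^{-(d+1)\tau-R}$, so the process ends. There are at most $(d+1)5^{d^2}$ possible subspaces. ∎

### B. Signals, Cells, and Phases

Choose $b$ with $b/(1+b)>\theta$, and put $\beta^2=b/N$. Draw $a\in\mathbb R^N$, $z\in\mathbb R^T$, and $W\in\mathbb R^{N\times T}$ independently from $\gamma$, and let
$$X=\beta az^\top+W.$$
Given $a$, the columns are independent with covariance $I+\beta^2aa^\top$. After division by a fixed number strictly between $1+b$ and $b/\theta$, this covariance lies in $\mathcal C_\theta$ except with probability $e^{-\Omega(N)}$. We omit the rescaling. We fix the shared randomness and give each node its whole row at the start.

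Let $c_0<1/2$ be a small constant, chosen in Section IV-D. The constants $K$ below do not depend on it. Let $m$ be the smallest positive integer with $T2^{-m}\le c_0N/m^2$, and set
$$L=c_0N^2/m^2,\qquad\tau_l=T2^{-l},\qquad\ell=\Big\lfloor\sqrt{\frac{\log_2N}{12m}}\Big\rfloor,\qquad d=\ell^2.$$
Then $m=O(\log(2T/N))$ and $L/(2N)\le\tau_m\le L/N$.

Partition the grid into cells of side $\ell$, nested in blocks of side $\ell'=\ell\lceil N^{1/6}/\ell\rceil$. Put $D=\ell'^2$. There are $O(N^{2/3})$ blocks. Block $j$ has $D_j\le D$ nodes and data $X_j=\beta a_jz^\top+W_j$.

Translate both partitions by a common random offset. A transmission of reach $r$ is received outside its cell with probability at most $4r/\ell$, and outside its block with probability at most $4r/\ell'$. By Lemma 2 and (7), for small enough $c$ there is an offset for which:

- at most $L$ transmitted bits leave their cells;
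- if $L_j$ bits leave block $j$, then $\sum_jL_j\le L\ell/\ell'=\tilde O(N^{11/6})$.

Order the bits that leave cells by time, and cut them into $d$ *phases* of at most $\lceil L/d\rceil$ bits. Let $\Pi_i$ consist of the bits that leave blocks in the first $i$ phases. This is a transcript among the blocks. Define
$$I_i=I(z;\Pi_i\mid a),\qquad I_0=0.$$

The gradient in (F2) equals $\beta\sum_jE[W_j^\top a_j\mid\Pi_i,a,z]$. The $W_j$ are independent given $(a,z)$, and by (F1) also given $(\Pi_i,a,z)$. The cross terms therefore have mean zero, and
$$I_i\le\frac{\beta^2}2\sum_jJ_j,\qquad J_j=E\big|E[W_j^\top a_j\mid\Pi_i,a,z]\big|^2.\tag{9}$$

### C. One Block in One Phase

Fix $i$ and $j$. We call a nonnegative random variable *negligible* if its second moment decays faster than every power of $N$. We call a probability *overwhelming* if its complement decays in this way. All such estimates below are uniform in $i$ and $j$. All data-dependent quantities in them have polynomially bounded moments.

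**Step 1: Exposed subspaces.** Let $\Gamma$ consist of $\Pi_i$ and the bits leaving the cells of block $j$ during the first $i$ phases. Define $\Gamma^\circ$ likewise for $i-1$ phases. These are transcripts among the cells of the block and one player holding all outside data.

Suppose cell $k$, with data $X_k$, sends $R_k$ bits in $\Gamma^\circ$ and $R_k'$ more in phase $i$. These counts are deterministic because the schedule is fixed. Let $A_k$ be the set of values of $X_k$ consistent with its bits in $\Gamma^\circ$.

For $1\le l\le m$, apply Lemma 4 to $A_k$ with $R=R_k$ and $\tau=\tau_l$. Let $V_{k,l}$ be the subspace of the part containing $X_k$, or zero on the remainder. The list $\mathbf V$ of these subspaces has entropy $\tilde O(D)$. It is a function of $(X_j,\Pi_{i-1})$, so we may treat it as announced by the block after phase $i-1$.

Define a block-diagonal projection $Q_l$ on $\mathbb R^{D_j}$. On cell $k$ it is the identity if $R_k'>\tau_l/4$. Otherwise it projects onto $V_{k,1}+\dots+V_{k,l}$. Put $Q_0=0$ and $Q_{m+1}=I$. These projections are nested, and for $1\le l\le m$,
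$$\operatorname{rank}Q_l\le\sum_k(2R_k+4dR_k')/\tau_l.$$
Using also $\tau_mN\le L$, we obtain deterministic integer bounds $r_{j,l}\le D_j$ on the ranks such that
$$\tau_l\sum_jr_{j,l+1}\le14L\qquad(0\le l\le m).\tag{10}$$

**Step 2: Removing the conditioning on $a,z$.** Let $\mathcal O$ consist of $a$, $z$, and all outside data. Then
$$I(X_j;\mathcal O)\le\kappa:=\beta^2DT/2=\tilde O(N^{1/3}).$$
By (F1), this bound persists given $\Pi_{i-1}$, given $\Pi_i$, or given $(\Pi_i,\mathbf V)$.

We now use the pinning argument of [20]. Let $U=\sqrt sX_j+Z$ with fresh Gaussian noise $Z$, and put
$$M=E[X_j\mid\Pi_i,\mathbf V,U],\qquad M'=E[X_j\mid\Pi_i,\mathbf V,U,a,z].$$
Apply (F3) with and without $(a,z)$, and subtract. With $s_0=N^{-1/3}$ and $U_{s_0}$ denoting $U$ at $s=s_0$,
$$\frac12\int_0^{s_0}E\|M'-M\|_F^2\,ds=I(U_{s_0};a,z\mid\Pi_i,\mathbf V)\le\kappa.$$
Fix $s\le s_0$ with $E\|M'-M\|_F^2\le2\kappa/s_0$. Since $|a_j|^2\le2D$ with overwhelming probability, Jensen's inequality gives
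$$J_j\le E\big|M'^\top a_j-\beta|a_j|^2z\big|^2\le3E|M^\top a_j|^2+\tilde O(N).\tag{11}$$

Write $\Delta_j=L_j+\tilde O(N)$, with the second term large enough for the bounds below. Apply (F4) after conditioning further on $\mathcal O$. Given $\mathcal O$, the transcript is determined by the block's own $L_j$ bits, so
$$E\|M\|_F^2\le2\big(\kappa+L_j+H(\mathbf V)+sDT/2\big)\le2\Delta_j.\tag{12}$$

**Step 3: $M$ is small off the exposed subspaces.** We claim that, for a negligible $\eta$,
$$\|(I-Q_l)M\|^2\le K\tau_l+\eta\qquad(0\le l\le m).\tag{13}$$
For $l=0$ this follows from Jensen's inequality, since $\|X_j\|^2\le KT$ with overwhelming probability.

For $l\ge1$, put $\tau=\tau_l$, $\mathcal H=\sigma(\Gamma,\mathbf V,U,a,z)$, and $\bar M=E[X_j\mid\mathcal H]$. By Jensen's inequality it suffices to prove (13) for $\bar M$.

The cells are independent given $\mathcal H$, by (F1). Hence $\bar M_k\bar M_{k'}^\top=E[X_kX_{k'}^\top\mid\mathcal H]$ for distinct cells. With overwhelming probability, every off-diagonal entry of $X_jX_j^\top$ has magnitude at most $N^{0.6}$. The off-diagonal blocks of $(I-Q_l)\bar M\bar M^\top(I-Q_l)$ therefore have total Frobenius norm at most $DN^{0.6}=o(\tau_m)$, plus a negligible term.

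It remains to bound the diagonal block of a cell with $R_k'\le\tau/4$ and $V_{k,l}^\perp\ne0$, since the others vanish. By the net property, there are $\mathcal H$-measurable $u\in\mathcal S(V_{k,l}^\perp)$ and unit $h$ such that the corresponding rows of $(I-Q_l)\bar M$ have norm at most
$$2E[u^\top X_kh\mid\mathcal H].$$
It thus suffices to show that $u^\top X_kh<3\sqrt\tau$ with overwhelming probability.

Fix $a,z,U$ and all data outside cell $k$, and let $\mathcal E$ be the set of values of $X_k$ for which this fails. As $X_k$ varies, $\Gamma^\circ$ takes at most $2^{R_k}$ values. The corresponding remainders have total Gaussian measure at most $e^{-\tau}$. On any one part, $(\Gamma,\mathbf V)$ takes at most $2^{\tau/4}e^{O(md^2)}\le e^{\tau/2}$ values, and so does $(u,h)$. Lemma 4 gives
$$\gamma(\mathcal E)\le2e^{-\tau/2}.$$

The actual conditional law of $X_k$ is Gaussian with covariance $I/(1+s)$ and mean
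$$\nu=(\beta a_kz^\top+\sqrt sU_k)/(1+s).$$
Its density with respect to $\gamma$ has second moment at most $\exp(\|\nu\|_F^2+sdT/2)$. This exponent is at most $N^{0.7}=o(\tau)$ with overwhelming probability. Cauchy–Schwarz then bounds the conditional probability of $\mathcal E$ by $e^{-\tau/5}$, which proves (13).

**Step 4: Alignment with the signal.** Put $\hat a=a_j/|a_j|$ and $y=X_j^\top\hat a$. With a fresh $g\sim\gamma$, let
$$G=(I-\hat a\hat a^\top)W_j+\hat ag^\top.$$
Then $G$ is standard Gaussian and independent of $(\mathcal O,y)$, and $X_j$ is a function of $(G,a,y)$.

Consider one player holding $G$ and another holding $(\mathcal O,y)$, who first announces $(a,y)$. By (F1), $G$ and $z$ are independent given each of
$$\mathcal F=\sigma(a,y,\Pi_{i-1},\mathbf V),\qquad\mathcal F'=\sigma(a,y,\Pi_i,\mathbf V).$$
Counting the first player's messages gives $I(G;\mathcal F')\le L_j+H(\mathbf V)$. Moreover,
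$$I(z;\mathcal F')\le I(z;\Pi_i,X_j\mid a)\le I_i+\kappa,$$
and likewise $I(z;\mathcal F)\le I_{i-1}+\kappa$. Define
$$\psi=\beta\big(G\,E[z\mid\mathcal F']+(W_j-G)z\big).$$
We have $E|(W_j-G)z|^2=2T$. Enlarge $Q_l$ to constant rank $r_{j,l}$ and apply Lemma 3. This gives
$$E|Q_l\psi|^2\le4\beta^2\big(\Delta_j+r_{j,l}I_i+D_jI_{i-1}\big)\qquad(1\le l\le m+1).\tag{14}$$

Given $(X,z)$, the log-density of $a_j$ has gradient $-a_j+\beta W_jz$. Let $\Lambda\succeq0$ be a function of $(X_j,\Pi_i,U)$ with finite moments. Integration by parts gives
$$E\,a_j^\top\Lambda a_j=E\operatorname{tr}\Lambda+\beta E\,a_j^\top\Lambda W_jz=E\operatorname{tr}\Lambda+E\,a_j^\top\Lambda\psi.$$
The second equality holds because $\Lambda$ and $a_j$ are functions of $(\mathcal F',G,Z)$, and $E[z\mid\mathcal F',G,Z]=E[z\mid\mathcal F']$. Using $2a_j^\top\Lambda\psi\le a_j^\top\Lambda a_j+\psi^\top\Lambda\psi$, we obtain
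$$E\,a_j^\top\Lambda a_j\le2E\operatorname{tr}\Lambda+E\,\psi^\top\Lambda\psi.\tag{15}$$

### D. Proof of Theorem 2

Write $\psi=\sum_{l=0}^m(Q_{l+1}-Q_l)\psi$. By (13),
$$|M^\top\psi|^2\le(m+1)\sum_{l=0}^m(K\tau_l+\eta)|Q_{l+1}\psi|^2.$$
Take $\Lambda=MM^\top$ in (15), and use (11), (12), and (14). Since $\sum_l\tau_l\le2T$ and $\beta^2T=\tilde O(1)$,
$$J_j\le\tilde O(\Delta_j)+Km\beta^2\Big(I_i\sum_{l=0}^m\tau_lr_{j,l+1}+TD_jI_{i-1}\Big).$$
Sum over the blocks in (9), using (10), $\sum_j\Delta_j=\tilde O(N^{11/6})$, and $TN\le2^mL$. This gives
$$I_i\le\tilde O(N^{5/6})+Km^2\beta^4L\,\big(I_i+2^mI_{i-1}\big).$$
Now $m^2\beta^4L=b^2c_0$. Choose $c_0$ so that $Kb^2c_0\le1/2$. Each $I_i$ is finite, so
$$I_i\le2^mI_{i-1}+\tilde O(N^{5/6}).$$
There are $d$ phases and $2^{md}\le N^{1/12}$. Hence $I_d=\tilde O(N^{11/12})$.

The estimates in block $j$ at time $T$ are functions of $(X_j,\Pi_d)$. Let $\Lambda_j$ project onto the vector they form, with $\Lambda_j=0$ if that vector is zero. Cauchy–Schwarz gives
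$$(1-e_T)|a|^2\le\sum_ja_j^\top\Lambda_ja_j.$$
Apply (15), and (14) with $l=m+1$, in the last phase. Since $I_{d-1}\le I_d$, the right side has expectation at most
$$\sum_j\big[2+4\beta^2(\Delta_j+2D_jI_d)\big]=\tilde O(N^{11/12}).$$
With overwhelming probability $|a|^2\ge N/2$ and the covariance lies in $\mathcal C_\theta$. Thus $E[1-e_T]=\tilde O(N^{-1/12})$ conditionally on this event. The bound is uniform in the shared randomness. Averaging over it and then choosing $a$ yields the required $C$. ∎

## V. CONCLUSION

For Gaussian signals with a fixed eigengap, constant-size packets, and a fixed schedule, tracking at the centralized order of accuracy at all times takes $\Theta(\sqrt{\log N})$ bandwidth and power. The cost is incurred during acquisition, after which one band suffices.

This criterion differs from that of [2]. The lower bound does not apply to a purely asymptotic guarantee. Our tracker matches the centralized error only up to a constant factor, and it stores whole batches of measurements. We leave open whether schedules that adapt to the signals can do better, and whether the factor $(\log(2T/N))^{5/2}$ in Theorem 2 can be removed.
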